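\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\ud{\mathrm{d}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}
\def\Nl{N_{\mathrm{lad}}}
\def\Nb{N_{\mathrm{bl}}}

\begin{document}

\title{Selling a Defaultable Asset in Pieces:\\ The Attainable Revenue Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which distributions of total revenue can be reached by selling a defaultable asset in pieces. For a single sale this is a Skorokhod embedding problem, and the answer is a linear inequality involving the scale function. For a divisible asset the revenue is a sum of prices at different stopping times, and that answer fails. We model the price by a general diffusion on the half-line and ask for the least number $N(\mu)$ of shares whose sale can dominate a target distribution $\mu$. We first give an explicit budget $\Gamma(\mu)$ with $\Gamma(\mu)\le N(\mu)\le c_*\Gamma(\mu)$ for every diffusion and every target, where $c_*=3.146\ldots$ solves $c-\ln c=2$. Both constants are optimal. We then compute $N(\mu)$ exactly in two regimes, one in which fixed limit orders suffice and one in which essentially a single sale suffices, and characterize the diffusions in each. They include geometric Brownian motion and the diffusion risk model. Finally, we show that exact computation for general diffusions is NP-hard.
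\end{abstract}

\section{Introduction}\label{sec:intro}

We study the sale of a \textit{divisible} defaultable asset in the \textit{distribution builder} framework of Sharpe, Goldstein and Blythe \cite{SGB00}. In this framework an investor draws the distribution she wants, and a budget meter tells her whether she can afford it. For portfolio choice in a complete market the meter is Dybvig's distributional price \cite{Dyb88}. Carr and Sturm \cite{CS26} found the meter for the sale of an indivisible asset, and Jin and Sturm \cite{JS26} added the possibility of ruin. Both rely on the Skorokhod embedding for diffusions \cite{AY79,PP01,CH04}, as does the work of Xu and Zhou \cite{XZ13} on stopping under probability distortion.

A holding of shares, however, can be sold a little at a time, and it is known that this matters. Henderson and Hobson \cite{HH11} treat an infinitely divisible position under expected utility, using thresholds for the running maximum. Henderson \cite{Hen12} and Henderson and Muscat \cite{HM20} study reference-dependent preferences, and find a block sale optimal in some cases and partial sales in others. These works fix a preference and solve for its optimizer. Families of limit orders also appear in one-way trading \cite{EFKT01} and in probability-free hedging of lookbacks \cite{Daw11}, where the aim is a pathwise guarantee. To our knowledge, the set of revenue distributions from which the seller of a divisible asset can choose has not been described, even for geometric Brownian motion.

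Let the (discounted) price solve
\begin{equation}\label{eq:diff}
\ud R_t=a(R_t)\,\ud t+\sigma(R_t)\,\ud B_t,\qquad R_0=r_0>0,
\end{equation}
with absorption at the ruin level $0$. If $A_t$ shares have been sold by time $t$, the total revenue is $X=\int R_t\,\ud A_t$. Shares cannot be bought back. The natural budget meter is the least number $N(\mu)$ of shares with which the law of $X$ can dominate $\mu$ in first order. We ask three questions.
\begin{itemize}
\item[\textbf{A.}] How large is $N(\mu)$, for a general diffusion and a general target?
\item[\textbf{B.}] For which diffusions is a simple class of strategies enough for every target?
\item[\textbf{C.}] How precise can a general answer be?
\end{itemize}

Let $S$ be the scale function with $S(0)=0$ and $S(r_0)=1$. A limit order at a price $r\ge r_0$ is filled with probability $H(r)=1/S(r)$, and it uses $1/r$ shares per unit of cash. Define the exchange rate $w$ between probability and shares by $w(H(r))=1/r$. Let $\kappa(z,\cdot)$ be the greatest convex minorant of $w$ on $[0,H(z)]$, set to $\infty$ beyond that interval. With $\bar F(x)=\mu((x,\infty))$, put
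\begin{equation}\label{eq:Gamma}
\Gamma(\mu):=\inf\Bigl\{n>0:\ \int_0^\infty\kappa\bigl(z,\bar F(nz)\bigr)\,\ud z\le1\Bigr\}.
\end{equation}
Our answer to \textbf{Problem A} is Theorem~\ref{thm:main}:
\[
\Gamma(\mu)\le N(\mu)\le c_*\,\Gamma(\mu),\qquad c_*-\ln c_*=2,\quad c_*=3.146\ldots
\]
No assumption is made on the shape of $S$ or on the tail of $\mu$.

Theorem~\ref{thm:exact} answers \textbf{Problem B}. Limit orders fixed at time zero are enough for every target and every initial price if and only if $w$ is convex. In that case $N(\mu)$ is exactly the Choquet integral $\int_0^\infty w(\bar F(x))\,\ud x$. A block sale, together with an arbitrarily small reserve, is enough if and only if the diffusion conditioned to converge to $0$ has a convex scale function. For geometric Brownian motion with $S(r)=(r/r_0)^\beta$ and $0<\beta<1$, we obtain
\[
N(\mu)=\frac1{r_0}\int_0^\infty\bar F(x)^{1/\beta}\,\ud x,
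\quad\text{whereas a single sale needs}\quad
\frac1{r_0}\Bigl(\int x^\beta\,\mu(\ud x)\Bigr)^{1/\beta}.
\]
The first number can be finite when the second is infinite. As for \textbf{Problem C}, the constant $c_*$ cannot be lowered (Theorem~\ref{thm:sharp}), and computing $N(\mu)$ exactly is NP-hard (Proposition~\ref{prop:np}).

The lower bounds follow Dybvig's idea of pairing the payoff antimonotonically with a pricing kernel. There is no complete market here, and a function of the all-time maximum of the price takes the place of the kernel. The upper bound uses a Skorokhod embedding followed by a random family of limit orders. Its size is controlled by a greedy rule in the spirit of Graham's list scheduling \cite{Gra66}.

Section~\ref{sec:embed} sets up the model and solves \textbf{Problem A}. Section~\ref{sec:opt} treats \textbf{Problems B} and \textbf{C}. Examples follow in Section~\ref{sec:ex} and concluding remarks in Section~\ref{sec:conc}. A lemma on convex minorants is proved in the appendix.

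\section{Embedding of a revenue distribution}\label{sec:embed}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$ with the usual conditions. It carries a solution $R$ of \eqref{eq:diff} and an $\F_0$-measurable uniform random variable independent of $R$, which the seller may use to randomize. The coefficients are Borel on $(0,\infty)$, with $\sigma^2>0$ and $(1+|a|)/\sigma^2$ locally integrable. The process does not explode to $+\infty$, and it is absorbed if it reaches $0$.

We assume that the scale function is finite at $0$. Otherwise every level above $r_0$ is reached almost surely, and any positive number of shares suffices for any target. We normalize
\[
S'(r)=\mathrm{const}\cdot\exp\Bigl(-2\int_{r_0}^r\frac{a(y)}{\sigma^2(y)}\,\ud y\Bigr),\qquad S(0)=0,\quad S(r_0)=1,
\]
and set
\[
Y:=S(R),\qquad H:=1/S,\qquad p_*:=H(\infty)\in[0,1).
\]
Define $w:[0,\infty)\to[0,\infty)$ by $w=0$ on $[0,p_*]$ and $w(H(r))=1/r$ for $r>0$. It is continuous and non-decreasing, and has a positive continuous derivative on $(p_*,\infty)$.

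The local martingale $Y$ is a time change of a Brownian motion started at $1$ and run until it leaves $(0,1/p_*)$; see \cite[Section 5.5]{KS91}. Optional sampling and the Az\'ema--Yor embedding \cite{AY79} therefore give the following standard facts; compare \cite[Theorem 3]{JS26}. Stopping times may be infinite, and $Y_\infty:=\lim_{t\to\infty}Y_t$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[\textup{(i)}] For every stopping time $\tau$ we have $\E[Y_\tau;\tau<\infty]\le1$ and, on $\{\tau<\infty\}$,
\[
\P\Bigl(\sup_{t\ge\tau}R_t\ge r\,\Big|\,\F_\tau\Bigr)=\min\{1,Y_\tau H(r)\},\qquad 0<r\le\infty.
\]
When the supremum is finite, it is almost surely attained.
\item[\textup{(ii)}] Let $\zeta$ be a probability measure on $[0,1/p_*]$ with mean $1$ or, if $p_*=0$, on $[0,\infty)$ with mean at most $1$. Then $Y_\tau\sim\zeta$ for some stopping time $\tau$ of $R$.
\end{itemize}
\end{lemma}

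Throughout, $\mu$ is a probability measure on $[0,\infty)$ with tail $\bar F$. We write $q(u):=\inf\{x\ge0:\bar F(x)\le u\}$ for $u\in(0,1]$, so that
\[
x<q(u)\iff u<\bar F(x).
\]

\begin{definition}
A strategy with $n$ shares is an adapted, right-continuous, non-decreasing process $A$ with $A_{0-}=0$ and $A_\infty\le n$. Its revenue is $X:=\int_{[0,\infty)}R_t\,\ud A_t\in[0,\infty]$. We call $\mu$ super-attainable with $n$ shares if some such strategy has $\P(X>x)\ge\bar F(x)$ for all $x\ge0$. The infimum of these $n>0$ is $N(\mu)\in[0,\infty]$.
\end{definition}

Recall $\kappa$ and $\Gamma$ from \eqref{eq:Gamma}. Let $\kappa'(z,u)$ be the left derivative of $\kappa(z,\cdot)$ at $u\in(0,H(z)]$, and let $\kappa'(z,u):=\infty$ for $u>H(z)$. Then $\kappa(z,p)=\int_0^p\kappa'(z,u)\,\ud u$ for all $p\ge0$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:env}
\begin{itemize}
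\item[\textup{(i)}] If $\kappa'(z,u)<\infty$, there is $b\in[u,H(z)]$ such that
\[
w(b)-w(p)\le\kappa'(z,u)\,(b-p)\qquad\text{for all }p\in[0,b].
\]
\item[\textup{(ii)}] The function $\kappa'$ is non-decreasing in each variable.
\end{itemize}
\end{lemma}

We begin with necessary conditions. One share offered at a price $r\ge r_0$ gives a tail whose subgraph is the rectangle $(0,r)\times(0,H(r))$. The following proposition says that, for a monotone density, no strategy encloses more mass than the best rectangle under the graph of $H$.

\begin{proposition}\label{prop:lower}
Let $k:(0,\infty)^2\to[0,\infty]$ be Borel and non-decreasing in each variable, with
\begin{equation}\label{eq:rect}
\int_0^r\!\!\int_0^{H(r)}k(z,u)\,\ud u\,\ud z\le1\qquad\text{for all }r>0.
\end{equation}
If $\mu$ is super-attainable with $n$ shares, then
\[
\int_0^\infty\!\!\int_0^{\bar F(nz)}k(z,u)\,\ud u\,\ud z\le1.
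\]
\end{proposition}

\begin{proof}
Dividing $A$ by $n$, we may assume $n=1$. Adjoin a uniform random variable $V$ independent of $\F_\infty$. Set $U:=H(\sup_tR_t)$ if $\sup_tR_t<\infty$, and $U:=p_*V$ otherwise. For a stopping time $\tau$, Lemma~\ref{lem:basic}(i) gives
\[
\P(U\le u\mid\F_\tau)\ge\min\{1,uY_\tau\}\qquad\text{on }\{\tau<\infty\},
\]
with equality for $\tau=0$. Thus $U$ is uniform on $(0,1)$. Moreover, on $\{\tau<\infty,R_\tau>0\}$ its conditional law is stochastically smaller than the uniform law on $(0,H(R_\tau))$.

Let $G(x,u):=\int_0^xk(z,u)\,\ud z$. It is convex in $x$, non-decreasing in both variables, and zero at $x=0$. On the event above, \eqref{eq:rect} yields
\[
\E\bigl[G(R_\tau,U)\mid\F_\tau\bigr]\le Y_\tau\int_0^{H(R_\tau)}G(R_\tau,u)\,\ud u\le Y_\tau.
\]
Hence $\E[G(R_\tau,U);\tau<\infty]\le1$ for every stopping time $\tau$.

With $\tau_s:=\inf\{t:A_t>s\}$ we have $X=\int_0^1R_{\tau_s}\ind_{\{\tau_s<\infty\}}\,\ud s$. Jensen's inequality in $s$, with monotone convergence where $X=\infty$, gives $\E[G(X,U)]\le1$. On the other hand, $U$ is uniform and $k(z,\cdot)$ is non-decreasing, so
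\[
\E[G(X,U)]=\int_0^\infty\E\bigl[k(z,U);X>z\bigr]\,\ud z\ge\int_0^\infty\!\!\int_0^{\P(X>z)}k(z,u)\,\ud u\,\ud z.
\]
The claim follows from $\P(X>z)\ge\bar F(z)$.
\end{proof}

We turn to the construction of strategies. A \textit{ladder} is a non-increasing right-continuous function $\pi:(0,\infty)\to[p_*,\infty)$. It stands for the instruction to raise the cash between $x$ and $x+\ud x$ by offering $w(\pi(x))\,\ud x$ shares at the price $1/w(\pi(x))$. Its \textit{size} is $\int_0^\infty w(\pi(x))\,\ud x$.

Let $\mathcal L_n$ be the set of ladders of size at most $n$. Every $\pi\in\mathcal L_n$ satisfies $xw(\pi(x))\le n$, that is, $\pi(x)\le H(x/n)$. By Helly's theorem and Fatou's lemma, $\mathcal L_n$ is compact in $L^1_{\mathrm{loc}}(0,\infty)$.

We also use \textit{reserve orders}: for $j\ge1$, offer $\eps2^{-j}$ shares at the price $2^jr_0$. They take $\eps$ shares in total and yield infinite revenue on $\{\sup_tR_t=\infty\}$. This event has probability $p_*$, so they are not needed when $p_*=0$.

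\begin{lemma}\label{lem:real}
Let $Q$ be a probability measure on $\mathcal L_n$ such that
\begin{equation}\label{eq:mean}
\bar F(x)\le\int\pi(x)\,Q(\ud\pi)\le1\qquad\text{for all }x>0.
\end{equation}
Then $N(\mu)\le n$.
\end{lemma}

\begin{proof}
Write $\pi_0:=\pi(0+)$. By \eqref{eq:mean}, the measure $\nu(\ud\pi):=\pi_0\,Q(\ud\pi)$ has mass at most $1$. Let $\zeta$ be its image under $\pi\mapsto1/\pi_0$, with the missing mass placed at $0$. The mean of $\zeta$ is $Q(\pi_0>0)$, which equals $1$ if $p_*>0$. Lemma~\ref{lem:basic}(ii) gives $\tau$ with $Y_\tau\sim\zeta$. On $\{Y_\tau>0\}$, use the independent uniform variable to draw a ladder $\Pi$ such that $\Pi_0=1/Y_\tau$ and $\P(\Pi\in\cdot\,,\,Y_\tau>0)=\nu$.

Post the reserve orders at time $0$. If $\tau<\infty$ and $Y_\tau>0$, post the ladder $\Pi$ at time $\tau$; all its prices are at least $R_\tau$. This uses at most $n+\eps$ shares.

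Fix $x>0$. If $\sup_{t\ge\tau}R_t\ge1/w(\Pi(x))$, then $X\ge x$. The ladder ensures this when $\Pi(x)>p_*$, and the reserve orders do when $\Pi(x)=p_*$. By Lemma~\ref{lem:basic}(i),
\[
\P(X\ge x\mid\F_\tau)\ge Y_\tau\Pi(x)=\Pi(x)/\Pi_0.
\]
This also holds on $\{\tau=\infty,Y_\tau>0\}$, where $\sup_tR_t=\infty$. Integrating against $\nu$ gives $\P(X\ge x)\ge\int\pi(x)\,Q(\ud\pi)\ge\bar F(x)$. Right-continuity of $\bar F$ then gives $\P(X>x)\ge\bar F(x)$ for all $x\ge0$, and $\eps$ was arbitrary.
\end{proof}

The lemma requires a bound on the size of almost every ladder, whereas convexification controls only the average size. The next proposition closes this gap.

\begin{proposition}\label{prop:upper}
For every $\lambda>0$,
\[
N(\mu)\le\lambda+I(\lambda),\qquad I(\lambda):=\int_{\{q>0\}}q(u)\,\kappa'\bigl(q(u)/\lambda,u\bigr)\,\ud u.
\]
\end{proposition}

\begin{proof}
We may assume $I(\lambda)<\infty$.

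\medskip\noindent\emph{Step 1: Discretization.}
Fix an integer $M\ge2$, and let $\delta:=(1-p_*)/M$ and $u_j:=p_*+j\delta$. Put $x_j:=q(u_{j+1})$ for $1\le j\le M-1$. These numbers are non-increasing and $x_{M-1}=0$. Let $m$ be the number of positive ones, and put $\gamma_j:=\kappa'(x_j/\lambda,u_j)$ for $1\le j\le m$. By Lemma~\ref{lem:env}(ii), the integrand of $I(\lambda)$ is at least $x_j\gamma_j$ on $(u_j,u_{j+1})$. Therefore
\begin{equation}\label{eq:riemann}
\delta\sum_{j=1}^mx_j\gamma_j\le I(\lambda).
\end{equation}
In particular $\gamma_j<\infty$, and Lemma~\ref{lem:env}(i) gives $b_j\ge u_j$ with
\begin{equation}\label{eq:bj}
x_jw(b_j)\le\lambda,\qquad w(b_j)-w(p)\le\gamma_j(b_j-p)\quad\text{for }p\le b_j.
\end{equation}

\noindent\emph{Step 2: A greedy construction.}
On $[0,1]$ with Lebesgue measure we define simple random variables $p_*=P_0\le P_1\le\dots\le P_m$ with $\E P_j=u_j$. Given $P_0,\dots,P_{j-1}$, let
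\[
D_j:=\sum_{i=1}^{j-1}(x_i-x_{i+1})\,w(P_i)
\]
be the number of shares committed to cash levels above $x_j$. Choose a set $E_j$ such that $D_j(\omega)\le D_j(\omega')$ whenever $\omega\in E_j$ and $\omega'\notin E_j$. Put
\[
P_j:=\max\{P_{j-1},b_j\}\ \text{ on }E_j,\qquad P_j:=P_{j-1}\ \text{ off }E_j.
\]
Such a set can be enlarged continuously from $\emptyset$ to $[0,1]$, splitting the level sets of $D_j$ on the way. As it grows, $\E P_j$ moves continuously from $u_{j-1}$ to at least $b_j\ge u_j$. We can thus choose $E_j$ so that $\E P_j=u_j$.

Let $C_0:=0$ and $C_j:=D_j+x_jw(P_j)$. Then $C_{j-1}=D_j+x_jw(P_{j-1})$, and \eqref{eq:bj} gives $C_j-C_{j-1}\le x_j\gamma_j(P_j-P_{j-1})$. By \eqref{eq:riemann}, $\E C_m\le I(\lambda)$.

\medskip\noindent\emph{Step 3: Balance.}
We claim that each $C_j$ and $D_j$ has oscillation (maximum minus minimum) at most $\lambda$. This holds for $C_0=D_1=0$. Suppose that it holds for $C_{j-1}$ and $D_j$. We have
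\[
C_j=\max\{C_{j-1},\,D_j+x_jw(b_j)\}\ \text{ on }E_j,\qquad C_j=C_{j-1}\ \text{ off }E_j.
\]
Take any $\omega,\omega'$. If $C_j(\omega)=C_{j-1}(\omega)$, then $C_j(\omega)\le C_{j-1}(\omega')+\lambda\le C_j(\omega')+\lambda$. Otherwise $\omega\in E_j$ and $C_j(\omega)=D_j(\omega)+x_jw(b_j)$. In that case
\[
C_j(\omega)\le
\begin{cases}
D_j(\omega')+\lambda+x_jw(b_j)\le C_j(\omega')+\lambda,&\omega'\in E_j,\\[2pt]
D_j(\omega')+\lambda\le C_j(\omega')+\lambda,&\omega'\notin E_j,
\end{cases}
\]
where the second line uses the choice of $E_j$ and \eqref{eq:bj}. This proves the claim for $C_j$. It follows for $D_{j+1}$, since $D_{j+1}=tD_j+(1-t)C_j$ with $t=x_{j+1}/x_j\in[0,1]$. Consequently $C_m\le\E C_m+\lambda\le n:=\lambda+I(\lambda)$ everywhere.

\medskip\noindent\emph{Step 4: Passage to the limit.}
With $x_0:=\infty$, set $\Pi(x):=P_j$ for $x\in[x_{j+1},x_j)$ and $0\le j\le m$. This is a random ladder of size $C_m\le n$. For such $x$ we have $\bar F(x)\le u_{j+2}$, so
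\[
\bar F(x)-2\delta\le\E\,\Pi(x)\le1.
\]
Let $Q$ be a weak limit point of the laws of $\Pi$ on $\mathcal L_n$ as $M\to\infty$. For $0<x<y$, the map $\pi\mapsto\int_x^y\pi$ is bounded and continuous. Hence \eqref{eq:mean} holds after averaging over $[x,y]$, and letting $y\downarrow x$ gives \eqref{eq:mean} itself. Lemma~\ref{lem:real} completes the proof.
\end{proof}

We can now answer \textbf{Problem A}. Let $c_*$ be the root of $c-\ln c=2$ in $(1,\infty)$.

\begin{theorem}\label{thm:main}
For every diffusion as above and every probability measure $\mu$ on $[0,\infty)$,
\[
\Gamma(\mu)\le N(\mu)\le c_*\,\Gamma(\mu).
\]
In particular, $\mu$ is super-attainable with finitely many shares if and only if $\Gamma(\mu)<\infty$.
\end{theorem}

\begin{proof}
For $z\le r$ we have $\kappa(z,H(r))\le w(H(r))=1/r$, so $k=\kappa'$ satisfies \eqref{eq:rect}. It is monotone by Lemma~\ref{lem:env}(ii), and Proposition~\ref{prop:lower} gives $\Gamma(\mu)\le N(\mu)$.

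Next, let $n$ satisfy the inequality in \eqref{eq:Gamma}. The substitution $z=q(u)/\lambda$ gives
\[
\int_n^\infty\frac{I(\lambda)}{\lambda^2}\,\ud\lambda=\int_0^1\!\!\int_0^{q(u)/n}\kappa'(z,u)\,\ud z\,\ud u=\int_0^\infty\kappa\bigl(z,\bar F(nz)\bigr)\,\ud z\le1.
\]
Suppose that $N(\mu)\ge cn$ for some $c>1$. By Proposition~\ref{prop:upper}, $I(\lambda)\ge cn-\lambda$, and so
\[
1\ge\int_n^{cn}\frac{cn-\lambda}{\lambda^2}\,\ud\lambda=c-1-\ln c.
\]
Thus $c\le c_*$, which proves $N(\mu)\le c_*n$.
\end{proof}

\begin{remark}
For fixed $n$, the inequality in \eqref{eq:Gamma} is a single convex constraint on $\mu$. Every target that is super-attainable with $n$ shares satisfies it. Every target that satisfies it is super-attainable with any number of shares above $c_*n$, by a strategy that waits for one stopping time and otherwise uses only limit orders.
\end{remark}

\section{Optimality of the budget}\label{sec:opt}

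Theorem~\ref{thm:main} leaves a factor $c_*$ open. We first remove it under either of two convexity conditions, and then show that it cannot be reduced in general. Table~\ref{tab} collects the results.

\subsection{Exact budgets under convexity}

Let
\[
\widetilde S:=\frac1{H-p_*}=\frac S{1-p_*S}.
\]
This is a scale function of $R$ conditioned to converge to $0$, and it equals $S$ when $S(\infty)=\infty$. Define the \textit{ladder budget} and the \textit{block budget} by
\[
\Nl(\mu):=\int_0^\infty w\bigl(\bar F(x)\bigr)\,\ud x,\qquad
\Nb(\mu):=\inf\Bigl\{n>0:\int_{p_*}^1\widetilde S\bigl(q(u)/n\bigr)\,\ud u\le1\Bigr\}.
\]
A change of $r_0$ multiplies $H$ by a constant, so it does not affect the convexity of $w$ or of $\widetilde S$.

\begin{theorem}\label{thm:exact}
We always have $N(\mu)\le\min\{\Nl(\mu),\Nb(\mu)\}$. Moreover:
\begin{itemize}
\item[\textup{(i)}] $N(\mu)=\Nl(\mu)$ for all $\mu$ and all $r_0$ if and only if $w$ is convex. In that case also $N(\mu)=\Gamma(\mu)$.
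\item[\textup{(ii)}] $N(\mu)=\Nb(\mu)$ for all $\mu$ and all $r_0$ if and only if $\widetilde S$ is convex.
\end{itemize}
Apart from arbitrarily small reserve orders, $\Nl$ is achieved by posting the ladder $\max\{\bar F,p_*\}$ at time $0$, and $\Nb$ by selling all shares at one stopping time.
\end{theorem}

\begin{proof}
The ladder $\max\{\bar F,p_*\}$ has size $\Nl(\mu)$, and its prices are at least $r_0$. Posted at time $0$ with the reserve orders, it gives $\P(X\ge x)\ge\bar F(x)$ by Lemma~\ref{lem:basic}(i). Hence $N\le\Nl$.

Let $n$ satisfy the inequality defining $\Nb(\mu)$. Draw $u\in(p_*,1)$ with the sub-probability density $\widetilde S(q(u)/n)$. Take $\pi(x)=H(q(u)/n)$ for $x<q(u)$ and $\pi(x)=p_*$ otherwise. With the remaining probability take $\pi\equiv p_*$. Each of these ladders has size $n$ or $0$, and the mean of $\pi(x)$ is
\[
p_*+\int_{p_*}^1\ind_{\{x<q(u)\}}\,\ud u=\max\{\bar F(x),p_*\}.
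\]
Lemma~\ref{lem:real} gives $N\le\Nb$. In its proof, the whole of such a ladder is executed at time $\tau$.

\medskip
We prove (i). If $w$ is convex, then $\kappa(z,\cdot)\ge w$, so the integral in \eqref{eq:Gamma} is at least $\Nl(\mu)/n$. Hence $\Nl\le\Gamma\le N\le\Nl$.

If $w$ is not convex, there are $p_1<p_2$ with
\[
d:=w\Bigl(\frac{p_1+p_2}2\Bigr)-\frac{w(p_1)+w(p_2)}2>0.
\]
After lowering $r_0$, we may assume $p_2<1$. Fix $p\in(\max\{p_2,p_*\},1)$. For small $\eps$, define $p_i'=p+O(\eps)$ by $w(p_i')=w(p)-\eps w(p_i)$. Let $\mu_i$ have tail $p_i'$ on $[0,1)$, $p_i$ on $[1,1+\eps)$, and $0$ afterwards. Then $\Nl(\mu_i)=w(p)$. For $\mu=(\mu_1+\mu_2)/2$, Lemma~\ref{lem:real} applied to a fair choice between the two ladders gives $N(\mu)\le w(p)$. But $\Nl(\mu)=w(p)+\eps d+o(\eps)>w(p)$.

\medskip
We prove (ii). If $\widetilde S$ is convex, then $k(z,u)=\widetilde S'(z)\ind_{\{u>p_*\}}$ is monotone and satisfies \eqref{eq:rect} with equality. Proposition~\ref{prop:lower} gives $\Nb\le N$.

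If $\widetilde S$ is not convex, choose the initial price $r_0$ and $0<r_1<r_0<r_2$ so that $\widetilde S(r_0)$ lies strictly above the chord over $[r_1,r_2]$. Let $\tau$ be the exit time from $(r_1,r_2)$ and $D:=\{\sup_tR_t<\infty\}$. By Lemma~\ref{lem:basic}(i),
\[
\E[\widetilde S(R_\tau);D]=\E[\widetilde S(R_\tau)(1-p_*Y_\tau)]=\E Y_\tau=1=\P(D)\,\widetilde S(r_0).
\]
So the chord takes the value $\widetilde S(r_0)$ at $\E[R_\tau\mid D]$, which forces $\E[R_\tau\mid D]>r_0$. Selling $1-\eps$ shares at once and $\eps$ shares at $\tau$ yields $Z=(1-\eps)r_0+\eps R_\tau$. Let $\mu$ be the law of $Z\ind_D+r_2\ind_{D^c}$. Adding arbitrarily small reserve orders shows that $N(\mu)\le1$. However, for small $\eps$,
\[
\int_{p_*}^1\widetilde S(q(u))\,\ud u=\E[\widetilde S(Z);D]=1+\eps\,\widetilde S'(r_0)\,\E[R_\tau-r_0;D]+o(\eps)>1.
\]
Since $q$ is bounded, this implies $\Nb(\mu)>1$.
\end{proof}

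Both conditions can often be read off from the sign of one function of the coefficients.

\begin{corollary}\label{cor:sign}
Suppose that $\theta:=a/\sigma^2$ is continuously differentiable.
\begin{itemize}
\item[\textup{(i)}] If $\theta'+\theta^2\le0$ on $(0,\infty)$, then $N=\Nl$.
\item[\textup{(ii)}] If $\theta'+\theta^2\ge0$ on $(0,\infty)$, then $N=\Nb$.
\end{itemize}
\end{corollary}

\begin{proof}
The positive functions $\phi:=(S')^{-1/2}$ and $\psi:=S\phi$ both solve $f''=(\theta'+\theta^2)f$. In case (i), $\psi$ is positive and concave, so $\psi(r)/r$ is non-increasing. Since $w'(H(r))=(\psi(r)/r)^2$ and $H$ decreases, $w$ is convex.

In case (ii), $(\widetilde S')^{-1/2}=\phi-p_*\psi$ is positive and convex. If its derivative were positive somewhere, it would grow at least linearly, and $\widetilde S'$ would be integrable at infinity. This contradicts $\widetilde S(\infty)=\infty$. Hence $\widetilde S'$ is non-decreasing.
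\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Diffusion & Number of shares & Strategy\\
\hline\hline
$w$ convex & $N=\Nl=\Gamma$ & one ladder, posted at time $0$\\
\hline
$\widetilde S$ convex & $N=\Nb$ & one block sale\\
\hline
arbitrary & $\Gamma\le N\le c_*\Gamma$ & one stopping time, then a ladder\\
\hline
\end{tabular}
\caption{Budgets and strategies. Reserve orders are added when $p_*>0$.}\label{tab}
\end{table}

\subsection{Sharpness and hardness without convexity}

Any smooth $H$ with $H'<0$, $H(r)=1/r$ for $r\le1$ and $H(\infty)=0$ arises from a diffusion with $r_0=1$. Indeed, take $R=S^{-1}(W)$, where $S=1/H$ and $W$ is a Brownian motion started at $1$ and absorbed at $0$. We may therefore prescribe finitely many strictly decreasing values of $H$ in $(0,1)$ at prices above $1$.

\begin{theorem}\label{thm:sharp}
Both constants in Theorem~\ref{thm:main} are optimal. The constant $c_*$ is optimal already for smooth coefficients and finitely supported targets.
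\end{theorem}

\begin{proof}
The constant $1$ is optimal by Theorem~\ref{thm:exact}(i). Fix $c\in(1,c_*)$. For an integer $m>2c$, put $s:=c/m$ and $\lambda_j:=\max\{1,js\}$. Choose $m$ so large that
\[
\Sigma:=\sum_{j=1}^ms\,(1-1/\lambda_j)<1.
\]
This is possible because the sum tends to $c-1-\ln c<1$. For small $\eps>0$ and $1\le j\le m$, let
\[
L_j:=\eps^{-j},\qquad K_j:=\lambda_jL_j/s\in[2L_j,mL_j],\qquad p_j:=\eps^{2j}.
\]
With $\eta\in(0,1)$ to be chosen last, prescribe
\[
H\Bigl(\frac{L_j}{1+\eps}\Bigr)=\frac{p_j}\eps,\quad H(L_j)=(1+\eta)p_j,\quad H\Bigl(\frac{K_j}{1+\eps}\Bigr)=p_j,\quad H(K_j)=\frac{p_j}2.
\]
For small $\eps$ these values decrease strictly with the price. Let $x_j:=\sum_{i=1}^j\lambda_iL_i$, $y_0:=0$, and $y_j:=x_j+5$ for $j\ge1$. Let $\bar F=p_j$ on $[y_{j-1},y_j)$ and $\bar F=0$ on $[y_m,\infty)$.

\medskip\noindent\emph{Upper bound for $\Gamma$.}
For $x\le L_j$, convexity gives $\kappa(\frac x{1+\eps},p_j)\le\eps\,w(p_j/\eps)=\eps(1+\eps)/L_j$. For $x\le K_j$, we have $\kappa(\frac x{1+\eps},p_j)\le w(p_j)=(1+\eps)/K_j$. As $y_j\le K_j$ for small $\eps$, the integral in \eqref{eq:Gamma} at $n=1+\eps$ is at most
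\[
\sum_{j=1}^m\Bigl(\eps+\frac{y_j-L_j}{K_j}\Bigr).
\]
This bound does not depend on $\eta$, and it tends to $\Sigma<1$ as $\eps\to0$. Hence $\Gamma(\mu)\le1+\eps$ for all small $\eps$.

\medskip\noindent\emph{Lower bound for $N$.}
Suppose that $\mu$ is super-attainable with $n<c$ shares. Cancel all sales at prices below $1$. This lowers the revenue by less than $4$, so the new strategy has $\P(X>x_j)\ge p_j$. Let
\[
T(x):=\inf\Bigl\{t:\int_{[0,t]}R\,\ud A>x\Bigr\},\qquad T_0:=0,\qquad T_j:=T(x_j)\quad(j\ge1).
\]
Then $\P(T_j<\infty)\ge p_j$ for $j\ge1$, and $Y_{T_j}\ge1$ on $\{T_j<\infty\}$. On this event, the number of shares spent on the first $x_j$ units of cash is
\[
\alpha_j:=\int_0^{x_j}\frac{\ud x}{R_{T(x)}}\le n.
\]
Define $E_j:=\{T_j<\infty,\ \alpha_j\ge js\}\in\F_{T_j}$ and $\beta_j:=\E[Y_{T_j};E_j]\ge\P(E_j)$. Then $\beta_0=1$, and $\beta_m=0$ because $n<ms$.

On $\{T_j<\infty\}\setminus E_j$, the price must exceed $L_j$ during $[T_{j-1},T_j]$, since otherwise $\alpha_j\ge\lambda_j\ge js$. If $E_{j-1}$ also occurs, the price must exceed $K_j$, since otherwise $\alpha_j\ge\alpha_{j-1}+s\ge js$. Lemma~\ref{lem:basic}(i) at $T_{j-1}$ therefore gives
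\[
p_j\le\beta_j+(1+\eta)p_j(1-\beta_{j-1})+\frac{p_j}2\beta_{j-1},
\]
whence $\beta_{j-1}\le2\eta+2\beta_j/p_j$. Iterating from $\beta_m=0$ gives $1=\beta_0\le C\eta$, where $C$ depends only on $m$ and $\eps$. For $\eta<1/C$ this is a contradiction. Thus $N(\mu)\ge c\ge c\,\Gamma(\mu)/(1+\eps)$, and $c/(1+\eps)$ can be arbitrarily close to $c_*$.
\end{proof}

One might still hope for a different formula that is exact for all diffusions. The next result shows that such a formula would have to solve the NP-complete problem \textsc{Partition} \cite{Kar72}. A related obstruction is known for sums of random variables with given marginals \cite{Hau15}.

\begin{proposition}\label{prop:np}
Let $s_1,\dots,s_m$ be positive integers with even sum $2h$. Put $s_0:=0$, $\eps:=1/(10mh)$, $L_j:=\eps^{-j}$ and $M_j:=(1+\eps)L_j$. Take any diffusion with
\[
H(L_j)=\eps^j,\qquad H(M_j)=(1+\eps)\eps^{j+1},\qquad 0\le j\le m.
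\]
Let $\bar F=\eps^j/2$ on $[s_{j-1}L_{j-1},s_jL_j)$ for $1\le j\le m$, and $\bar F=0$ afterwards. If some subfamily of the $s_j$ has sum $h$, then $N(\mu)\le h$. Otherwise $N(\mu)\ge h+\frac12$. As all these data have polynomial length, computing $N(\mu)$ is NP-hard.
\end{proposition}

\begin{proof}
Suppose that the indices split into two sets, each with sum $h$. Choose one by a fair coin, and offer $s_j$ shares at the price $L_j$ for each $j$ in it. Then $\P(X\ge s_jL_j)\ge\eps^j/2$ for all $j$, so $N(\mu)\le h$.

Now suppose that there is no such split, and that $\mu$ is super-attainable with $n\le h+\frac12$ shares. Let $A^j_t$ be the number of shares sold up to time $t$ at prices in $(M_{j-1},M_j]$. On $\{X\ge s_jL_j,\ \sup_tR_t<M_j\}$ we have $s_jL_j\le M_jA^j_\infty+nM_{j-1}$, and so $A^j_\infty>s_j-4h\eps$. Thus $T_j:=\inf\{t:A^j_t>s_j-4h\eps\}$ is finite with probability at least $\eps^j/2-H(M_j)$. When it is finite, $R_{T_j}\ge M_{j-1}$. It follows that
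\[
\E[Y_{T_j};T_j<\infty]\ge\frac{\eps^j/2-H(M_j)}{H(M_{j-1})}\ge\frac12-2\eps.
\]
Let $A'_t:=\sum_js_j\ind_{\{T_j\le t\}}$. Then $A'_\infty\le n+4mh\eps<h+1$. Being the sum of a subfamily, $A'_\infty$ is at most $h-1$. Applying Lemma~\ref{lem:basic}(i) at the times $\inf\{t:A'_t>s\}$ and integrating over $s$ gives
\[
h-1\ge\E\int Y\,\ud A'\ge2h\Bigl(\frac12-2\eps\Bigr)=h-4h\eps.
\]
This is impossible, because $4h\eps<1$.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate the budgets in some standard models and compare them with the single sale. In our normalization, the criterion of \cite{CS26,JS26} says that a single sale of $n$ shares can dominate $\mu$ if and only if $\int S(x/n)\,\mu(\ud x)\le1$.

\paragraph{Geometric Brownian motion}
Let $\ud R_t=\alpha R_t\,\ud t+\sigma R_t\,\ud B_t$ with $\beta:=1-2\alpha/\sigma^2>0$. Then $S(r)=(r/r_0)^\beta$, $p_*=0$ and $w(p)=p^{1/\beta}/r_0$. Theorem~\ref{thm:exact} gives
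\begin{equation}\label{eq:gbm}
r_0\,N(\mu)=
\begin{cases}
\int_0^\infty\bar F(x)^{1/\beta}\,\ud x,&0<\beta\le1,\\[4pt]
\bigl(\int x^\beta\,\mu(\ud x)\bigr)^{1/\beta},&\beta\ge1.
\end{cases}
\end{equation}
Divisibility thus has value exactly when the drift is positive.

\begin{example}
Take $r_0=1$, $\beta=\frac12$ and $\mu=\operatorname{Exp}(1)$. A single sale needs $\pi/4$ shares, whereas $N(\mu)=\frac12$. The optimal ladder offers $\ud r/(2r^2)$ shares at each price $r\ge1$. Its revenue $\frac12\ln\sup_tR_t$ has exactly the law $\mu$.

For any $\beta\in(0,1)$, let $\bar F(x)=x^{-\beta}/\ln x$ for large $x$. Then $N(\mu)<\infty$, but no single sale of finitely many shares dominates $\mu$.
\end{example}

\begin{example}
Let $0<\beta\le1$. Consider a seller with $n$ shares who commits to a strategy at time $0$ and maximizes the rank-dependent utility $\int_0^\infty v'(x)\,\P(X>x)^\gamma\,\ud x$. Here $v$ is increasing, concave and differentiable, and $0<\gamma<1/\beta$. By \eqref{eq:gbm} the only constraint is $\int\bar F^{1/\beta}\,\ud x\le nr_0$. Maximizing the Lagrangian pointwise gives
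\[
\bar F(x)=\min\bigl\{1,(v'(x)/\eta)^{\beta/(1-\beta\gamma)}\bigr\}.
\]
If $\eta>0$ can be chosen so that the constraint binds, this ladder is optimal among all strategies.
\end{example}

\paragraph{Downward jumps and sudden default}
The proof of Proposition~\ref{prop:lower} and the analysis of a ladder posted at time $0$ use only Lemma~\ref{lem:basic}(i). That statement holds, with $p_*=0$, whenever $Y$ is a nonnegative local martingale that has no upward jumps and tends to $0$. Taking $k(z,u)=w'(u)$ shows that the first line of \eqref{eq:gbm} remains valid for every price such that $(R/r_0)^\beta$ has these properties. This includes exponential spectrally negative L\'evy models, with or without a jump to default, in which $R^\beta$ is a non-constant martingale for some $\beta\in(0,1]$.

\paragraph{Diffusion risk models}
Let $R_t=r_0+\alpha t+\sigma B_t$ until ruin, with $\alpha>0$, and put $\gamma:=2\alpha/\sigma^2$. Then $p_*=1-e^{-\gamma r_0}$, and $\widetilde S(r)=(e^{\gamma r}-1)/p_*$ is convex. Hence
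\[
N(\mu)=\inf\Bigl\{n>0:\int_{p_*}^1e^{\gamma q(u)/n}\,\ud u\le1\Bigr\}.
\]
The top fraction $p_*$ of the target is free, because reserve orders cover it when the firm survives. In contrast to geometric Brownian motion with positive drift, nothing further is gained by spreading the sale. By Corollary~\ref{cor:sign}(ii), we still have $N=\Nb$ if the surplus earns interest, so that $a(r)=\alpha+\delta r$ with $\delta\ge0$.

\section{Conclusion}\label{sec:conc}

For a divisible asset, the linear budget of the Skorokhod embedding is replaced by a nonlinear one. We have found it exactly for the diffusions in which fixed limit orders or a block sale are enough, and have characterized both classes. For all other diffusions, such as an Ornstein--Uhlenbeck process with positive mean absorbed at $0$, we do not give an exact formula. There the explicit functional $\Gamma$ determines the budget within the factor $c_*$, which is sharp over the class of all diffusions. Proposition~\ref{prop:np} shows that exact computation is hard in general. It leaves open whether the budget can be approximated efficiently to any prescribed relative accuracy.

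\appendix
\section{Proof of Lemma \ref{lem:env}}\label{app}

\begin{proof}
Since $w$ is continuous, $\kappa(z,\cdot)$ is continuous on $[0,H(z)]$ and agrees with $w$ at both endpoints. It is affine on each component of the open set where it is smaller than $w$.

For (i), finiteness of $\kappa'(z,u)$ implies $u\le H(z)$. Let $b$ be the smallest point of $[u,H(z)]$ with $\kappa(z,b)=w(b)$. If $b>u$, then $u$ lies inside an interval that ends at $b$ and on which $\kappa(z,\cdot)$ is affine. In either case $\kappa'(z,b)=\kappa'(z,u)$. For $p\le b$, convexity now gives
\[
w(p)\ge\kappa(z,p)\ge w(b)-\kappa'(z,u)(b-p).
\]

For (ii), monotonicity in $u$ follows from convexity. Let $z<z'$ and $\gamma:=\kappa'(z',u)<\infty$, and take $b\in[u,H(z')]$ from (i). Then
\begin{equation}\label{eq:tilt}
w(p)-\gamma p\ge w(b)-\gamma b\qquad\text{for all }p\le b.
\end{equation}
Suppose that $\kappa'(z,u)>\gamma$. The convex function $f(p):=\kappa(z,p)-\gamma p$ on $[0,H(z)]$ then has a positive left derivative at $u$, so all its minimizers lie in $[0,u)$. It is the greatest convex minorant of $p\mapsto w(p)-\gamma p$. The two functions therefore have the same minimum, and a minimizer $p$ of the latter also minimizes $f$. For this point we have $p<u\le b$ and
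\[
w(p)-\gamma p=f(p)<f(b)\le w(b)-\gamma b,
\]
which contradicts \eqref{eq:tilt}. Hence $\kappa'(z,u)\le\kappa'(z',u)$.
\end{proof}

\end{document}
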